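# THE PRICE OF PREVENTING CAPABILITY LOSS IN RECURSIVE SELF-IMPROVEMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A policy retrained on its own successful rollouts can lose the skills that those rollouts no longer exercise. The existing theorem on this *silent erosion* treats two logits and gives a protection condition for one generation at a time. We determine the cumulative cost of protection under expected updates in every finite acyclic MDP with a realizable log-linear policy. Keeping every error probability below a small $\delta$ requires about $\Gamma\log T/(\eta\delta)$ batches of demonstrations over $T$ generations, where $\eta$ is the step size and $\Gamma$ is a sum of Lagrange multipliers of a max-margin program. A feedback rule attains this constant as $\delta\to0$. In the original two-logit model, we also classify the limits of the expected loop and prove that its safe regime disappears under sampling. Whenever the expected loop can perfect both skills, the sampled loop loses recovery almost surely, for every seed, batch size, and step size.

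## 1 INTRODUCTION

Many self-improving agents repeat a simple loop: collect rollouts, keep the successful ones, and imitate them (Zelikman et al., 2022; Bousmalis et al., 2024). As the agent improves, it makes fewer errors and so produces fewer examples of recovering from them.

Anonymous (2026) named the resulting loss silent erosion and analyzed it in an MDP with one nominal logit and one recovery logit. Their Theorem 1 describes three regimes. Under filtered recursion, recovery declines below one threshold and keeps improving above a second. Under a fixed teacher, any decline is temporary. Under mixed data, recovery does not fall in a given generation exactly when its data weight reaches an explicit bound.

However, this theorem leaves the long-run behavior of the recursion open. It gives no limits or time exponents for the recursion, and it does not resolve the band between the thresholds (their Remark 5). It excludes larger collections of skills and finite batches (their Remark 2). Its protection condition also says nothing about the least total budget, since a schedule could let competence fluctuate or teach one skill through another.

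We address these questions and leave the fixed-teacher regime unchanged. Our contributions are as follows:

- We prove a lower bound on the external budget of every schedule, with arbitrarily many states, actions, and interacting features (Theorem 1(i)).
- We give a rule that matches the bound, including its leading constant, while regret falls as $\Theta(1/T)$. We also give a condition under which a finite budget suffices (Theorem 1(ii)–(iii)).
- We classify the limits of the two-logit loop for every step size, including runs that start in the band, and obtain the exact power law of erosion (Theorem 2).
- We prove that with finite batches one of the two skills collapses almost surely (Theorem 3).

## 2 THEORETICAL ANALYSIS

### 2.1 PRELIMINARIES

All proofs are in Appendix A.

**The loop.** Consider a finite acyclic MDP with a fixed initial distribution and a set $\mathcal S$ of decision states, each with at least two actions. Every terminal state carries a retention weight in $[0,1]$; the success filter uses weights $0$ and $1$. The policy is
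$$\pi_\theta(a\mid s)\propto\exp\langle\theta,\phi(s,a)\rangle .$$
Let $J(\theta)$ be the expected retention weight, $J^*$ its optimal value, and $F=J^*-J$ the *regret*. We assume that some policy is suboptimal. The expected cloning gradient on retained data is $\nabla\log J$ (Peters & Schaal, 2007; Anonymous, 2026, Proposition 4).

**Skills and demonstrations.** Fix an expert that takes an optimal action $a^*(s)$ at each state. The competence at $s$ is $q_s=\pi_\theta(a^*(s)\mid s)$, and the error is $\epsilon_s=1-q_s$. A *mistake* is a pair $j=(s,a)$ with $a\ne a^*(s)$, and its feature is $d_j=\phi(s,a^*(s))-\phi(s,a)$. We assume that the expert is *realizable*: some unit vector $\bar\theta$ has $\langle\bar\theta,d_j\rangle\ge\gamma>0$ for all $j$.

**Definition 1** (Runs, budgets, and protection)**.** *A run with seed $\theta_0$ and step size $\eta>0$ is a sequence*
$$\theta_{g+1}=\theta_g+\eta\Big[(1-\alpha_g)\nabla\log J(\theta_g)+\sum_s\beta_{g,s}\nabla\log q_s(\theta_g)\Big].\tag{1}$$
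*Here $\alpha_g\in[0,1]$ is the external fraction, and $\beta_{g,s}\ge0$ is the weight of demonstrated decisions at $s$. Their sum $\beta_g=\sum_s\beta_{g,s}$ satisfies $\alpha_g\le\beta_g\le|\mathcal S|\alpha_g$. The budget is $B_T=\sum_{g<T}\beta_g$. A parameter is $\delta$-competent if $\epsilon_s\le\delta$ for all $s$. A run is $\delta$-protected if all but finitely many of its iterates are $\delta$-competent.*

The weights may be chosen adaptively or planned in advance, and a demonstration may be a single decision or a trajectory. The mixtures of Anonymous (2026) are a special case. Throughout, $L=\log\frac{1-\delta}{\delta}$.

### 2.2 THE PRICE OF PROTECTION

Call a trajectory prefix $\tau$ *costly* if it has positive probability and its last action is strictly suboptimal. Let $\psi_\tau$ be the sum of $d_j$ over the mistakes in $\tau$. For $t\ge0$, define
$$v(t)=\arg\min_\theta\Big\{\tfrac12\|\theta\|^2:\ \langle\theta,\psi_\tau\rangle\ge1\text{ for all costly }\tau,\quad \langle\theta,d_j\rangle\ge t\text{ for all }j\Big\}.\tag{2}$$
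The first constraints express improvement, and the second express retention. Set
$$v=v(0),\qquad \Gamma=\frac{d}{dt}\,\tfrac12\|v(t)\|^2\Big|_{t=0^+}.$$
Lemma 2 shows that $\Gamma$ exists and is a sum of nonnegative multipliers of the retention constraints.

**Theorem 1** (Price of protection)**.** *Fix the MDP, the features, and any $\eta>0$. There are $C,\delta_0>0$ such that the following hold for every $\delta\in(0,\delta_0]$.*

*(i)* Necessary budget. *Every $\delta$-protected run satisfies*
$$\liminf_{T\to\infty}\frac{\eta\delta B_T}{\log T}\ge\Gamma-\frac CL .$$
*In particular, if $\Gamma>0$, every run with $B_T=o(\log T)$ has a state whose error exceeds $\delta_0$ infinitely often.*

*(ii)* Sufficient budget. *From every seed, the rule of Section 3 produces a $\delta$-protected run with*
$$\limsup_{T\to\infty}\frac{\eta\delta B_T}{\log T}\le\Gamma+\frac CL,\qquad F(\theta_T)=\Theta(1/T),\qquad \theta_T=v\log T+O(\sqrt{\log T}).$$

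*(iii)* Finite budget. *If $\langle v,d_j\rangle>0$ for all $j$, the rule uses demonstrations in only finitely many generations, and every competence tends to one. A nonempty open set of seeds then needs no demonstrations at all.*

The constant has a direct interpretation. The parameter travels a distance of order $\log T$ along $v$, which is a nonnegative combination of the $\psi_\tau$ and the $d_j$. Self-generated data supply the $\psi_\tau$ terms. The $d_j$ terms have total coefficient $\Gamma\log T$ and must come from demonstrations. A batch of demonstrations of a mastered skill contributes at most $\eta\delta$ to that coefficient. No independence of features or uniqueness of multipliers is required.

### 2.3 FROM DRIFT TO COLLAPSE

We now specialize to the model of Anonymous (2026), who take $\kappa=3$.

**Definition 2** (Nominal–recovery MDP)**.** *Let $\sigma$ be the logistic function. The nominal decision is correct with probability $u=\sigma(x)$, where $x=-\langle\theta,\phi_n\rangle$, and a correct decision leads to success. After an error, the episode succeeds directly with probability $1-p$, where $0<p\le1$. Otherwise it succeeds only if $\kappa\ge1$ successive recovery decisions are all correct. Each is correct with probability $q=\sigma(y)$, where $y=\langle\theta,\phi_r\rangle$. The features have cosine $c\in(0,1)$ and norm ratio $\rho=\|\phi_n\|/\|\phi_r\|$.*

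The two success rates and the selection factor are
$$J_{\rm rec}=q^\kappa,\qquad J_{\rm nom}=J=1-p(1-u)(1-q^\kappa),\qquad h(q)=\frac{\kappa}{q^{-1}+\dots+q^{-\kappa}} .$$
The function $h$ increases from $0$ to $1$. The *band* is the region $c\rho u<h(q)<\rho u/c$.

**Corollary 1** (Price in the two-logit model)**.** *In this MDP,*
$$\Gamma=\frac1{1-c^2}\left[\frac{(c\rho-1)_+}{\|\phi_n\|^2}+\frac{(c/\rho-1)_+}{\|\phi_r\|^2}\right],$$
*and Theorem 1(iii) applies exactly when $c<\min(\rho,1/\rho)$. If a correctly executed recovery instead succeeds with a fixed probability in $(0,1)$, then $\Gamma=c\rho/((1-c^2)\|\phi_n\|^2)>0$.*

Thus, once recovery is imperfect, any positive overlap makes a logarithmic budget necessary for high competence. Returning to Definition 2, we next describe the loop without demonstrations.

**Theorem 2** (Limits of the expected loop)**.** *Let $\alpha_g=0$ and $\eta>0$. From every seed, $1-J_{{\rm nom},g}=\Theta(1/g)$ and $(u_g,q_g)$ converges.*

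*(i)* Recovery collapse. *The limit is $(1,0)$ if and only if $h(q_g)\le c\rho u_g$ for some $g$. In that case there is $K\in(0,\infty)$ such that*
$$J_{{\rm rec},g}\sim K\,(1-J_{{\rm nom},g})^{\kappa c/\rho}.\tag{3}$$
*This case includes a nonempty open set of seeds inside the band.*

*(ii)* Nominal collapse. *The limit is $(0,1)$ if and only if $h(q_g)\ge\rho u_g/c$ for some $g$.*

*(iii)* Coexistence. *Apart from a Lebesgue-null set of seeds, all remaining runs converge to $(1,1)$. Seeds with this limit exist if and only if $c<\min(\rho,1/\rho)$, and they then contain a nonempty open set.*

An early gain in recovery can therefore be followed by its complete loss. Above the upper threshold, recovery sharpens while the nominal skill disappears: the limiting policy always errs and then repairs the error when needed.

The *sampled loop* collects $N$ independent successful episodes per generation and takes one gradient step on their average log-likelihood. Its mean step is exactly equation 1 with $\alpha_g=0$.

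**Theorem 3** (Finite batches remove coexistence)**.** *For every $N\ge1$, $\eta>0$, and seed, the sampled loop has the following properties.*

*(i) Almost surely, $(u_g,q_g)$ converges to $(1,0)$ or to $(0,1)$.*

*(ii) The limit $(1,0)$ has positive probability, and it has probability one if $c\rho<1$.*

*(iii) Almost surely on that event, $1-J_{{\rm nom},g}=g^{-1+o(1)}$ and equation 3 holds with a random $K\in(0,\infty)$.*

The condition $c\rho<1$ covers every instance in which the expected loop admits coexistence. The cause is that strong recovery lets nominal errors pass the filter. These errors move both logits at random, while the drift that supports recovery is exponentially small in $y$. Eventually the fluctuations reach the erosion region and the run stays there.

## 3 BUDGET-OPTIMAL PROTECTION

The rule of Theorem 1(ii) monitors the regret and the per-state competences. It does not solve equation 2 or use $\Gamma$.

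**Warm-up.** While some state has $\epsilon_s>\delta/2$, choose one such state and set $\alpha_g=\beta_{g,s}=1$. This phase ends permanently the first time that no such state exists.

**Maintenance.** Let $z_s=\log(q_s/\epsilon_s)$. In every later generation, set
$$b_s=\frac FJ\cdot\frac{L^2\,(L+1/L-z_s)_+}{\epsilon_s},\qquad \beta_{g,s}=\frac{b_s}{1+\sum_{s'}b_{s'}},\qquad\alpha_g=\beta_g.\tag{4}$$
Demonstrations go only to states near the competence floor, and their weight shrinks with the regret. Every iterate in this phase is $\delta$-competent.

**Finite batches.** A logarithmic budget also prevents the recovery collapse of Theorem 3.

**Proposition 1** (Protection under sampling)**.** *In the sampled loop, fix $\bar y\le y_0$. Whenever $y_g<\bar y+\eta\langle\phi_n,\phi_r\rangle$, replace the sampled step by the demonstration step $\eta\nabla\log q$. On every sample path, $y_g\ge\bar y$ for all $g$, and $O(\log T)$ of the first $T$ steps are replaced. Moreover, $J_{{\rm nom},g}\to1$ almost surely.*

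*Remark* 1 (Scope). All results assume fixed features and one gradient step per generation. Theorem 1 concerns expected steps, and its rule uses exact monitoring and demonstrations at chosen states. Its constants depend on the instance, and its bounds match as $\delta\to0$ after $T\to\infty$. When $\Gamma=0$ but some retention constraint is tight, we do not decide whether a finite budget suffices. Theorem 3 concerns Definition 2 only and gives no bound on the waiting time before collapse.

## 4 RELATED WORK

The closest work is Anonymous (2026), to whom the two-logit model, its drift equations, and its two invariant regions are due. Forgetting under a fixed task distribution and its mitigation by replay are also studied empirically by Shen et al. (2026).

Max-margin limits are known for separable classification (Soudry et al., 2018) and continual classification (Evron et al., 2023; Jung et al., 2025). Our residual estimate follows the approach of Soudry et al., but must hold for arbitrary demonstration schedules and a nonconvex regret. Treating retention as a constraint and using dual variables to weight or allocate replay appear in Lopez-Paz & Ranzato (2017) and Elenter et al. (2023). Theorem 1 shows that such multipliers give the least cumulative budget over all schedules.

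He et al. (2026) prove that sampled group updates can permanently lose prompts that the mean iteration solves, and they identify max-margin limits. Each of their prompts has one correct response, and complete success retains positive probability in every separable instance. In Theorem 3 there are several successful paths, and perfecting both skills has probability zero. Noise among tied or nearly tied actions is studied by Robertson et al. (2025), Lattimore (2026), and Liang et al. (2026). Our proof shows that shared features turn this noise into permanent loss, using a concave Lyapunov function in the manner of Lamperti (1960).

## 5 CONCLUSION

Under expected updates, one convex program determines the leading cost of keeping every skill at high competence. That cost is at most logarithmic in the number of generations, and a feedback rule attains it. In the nominal–recovery MDP, a strong seed cannot preserve both skills once batches are finite, although a logarithmic budget still protects recovery. The exact price under sampling in general MDPs remains open.

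## AI USE STATEMENT

This paper and its proofs were produced by an AI system. The proofs have not been machine-checked, and no experiments were run.

# Appendix

## A THEORY: AUXILIARY RESULTS AND PROOFS

We write $\Delta$ for the change over one generation. Constants $C$ may change between occurrences. In A.1 and A.2 they depend only on the MDP, the features, and $\eta$, and $\delta$ is small in terms of these data. In particular, $1/L$ and $\delta L^2$ are as small as needed. Constants in $O(\cdot)$ and $\Theta(\cdot)$ may also depend on $\delta$ and the run.

### A.1 Auxiliary Results

For $j=(s,a)$, write $y_j=\langle\theta,d_j\rangle$ and $\pi_j=\pi_\theta(a\mid s)=q_se^{-y_j}$. Then $\nabla\log q_s=\sum_{j\text{ at }s}\pi_jd_j$. The index $\tau$ ranges over costly prefixes.

**Lemma 1** (Regret gradient)**.** *There are probability weights $f_\tau\le Ce^{-\langle\theta,\psi_\tau\rangle}/F$ and numbers $n_j\in[0,1]$, depending on $\theta$, such that*
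$$-\nabla\log F=\sum_\tau f_\tau\psi_\tau-\sum_jn_j\pi_jd_j .$$
*The gradient and Hessian of $\log F$ are bounded by $C$. At a $\delta$-competent parameter,*
$$y_j\ge L,\qquad F\le C\delta,\qquad J\ge J^*/2,\qquad \big|\log F+\min_\tau\langle\theta,\psi_\tau\rangle\big|\le C.\tag{5}$$

*Proof.* Telescoping the optimal value along an episode gives the performance-difference identity $F=\mathbb E\sum_i[V^*(s_i)-Q^*(s_i,a_i)]$ (Kakade & Langford, 2002). Hence
$$F=\sum_\tau F_\tau,\qquad F_\tau=k_\tau e^{-\langle\theta,\psi_\tau\rangle}\prod_{s\in\tau}q_s,$$
with constants $k_\tau>0$. Put $f_\tau=F_\tau/F$, and let $n_j$ be the total weight of the prefixes that visit the state of $j$. Differentiation gives the formula.

Each $\log F_\tau$ has bounded gradient and Hessian, and
$$\nabla^2\log F=\sum_\tau f_\tau\nabla^2\log F_\tau+\mathrm{Cov}_f(\nabla\log F_\tau).$$
Finally, equation 5 follows from $q_s\ge1-\delta$ and the fact that every costly prefix contains a mistake. □

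With $\lambda_g=\eta(1-\alpha_g)F/J$ and $\mu_{g,j}=\eta\beta_{g,s}\pi_j$, equation 1 becomes
$$\Delta\theta=\lambda_g\Big[\sum_\tau f_\tau\psi_\tau-\sum_jn_j\pi_jd_j\Big]+\sum_j\mu_{g,j}d_j.\tag{6}$$
At a $\delta$-competent parameter, $\lambda_g\le C\delta$ and $\sum_j\mu_{g,j}\le\eta\delta\beta_g$.

The next lemma is a standard fact of parametric quadratic programming.

**Lemma 2** (Sensitivity)**.** *There are $t_0>0$ and $v'$ such that $v(t)=v+tv'$ on $[0,t_0]$. There is a set $I$ of constraints, tight throughout this interval, such that*
$$v=\sum_{\tau\in I}\bar\lambda_\tau\psi_\tau+\sum_{j\in I}\bar\mu_jd_j,\qquad\bar\lambda,\bar\mu\ge0 .$$
*Moreover, $\sum\bar\lambda_\tau=\|v\|^2>0$ and $\sum\bar\mu_j=\langle v,v'\rangle=\Gamma$.*

*Proof.* Realizability makes equation 2 feasible. For a set $I$ of constraints, consider the pairs $(t,\theta)$ with $t\ge0$ for which $\theta$ is feasible, is tight on $I$, and lies in the cone generated by the normals in $I$. These pairs form a polyhedron. By the KKT conditions, the union of these polyhedra is the graph of $v(\cdot)$.

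Their projections onto $t$ are finitely many closed intervals covering $[0,\infty)$, so one contains some $[0,t_0]$. The graph over that interval is convex, and hence $v(\cdot)$ is affine there. For the constraints in the corresponding $I$, tightness gives
$$\langle v,\psi_\tau\rangle=1,\quad\langle v',\psi_\tau\rangle=0,\quad\langle v,d_j\rangle=0,\quad\langle v',d_j\rangle=1 .$$
Taking inner products of the conic representation with $v$ and $v'$ finishes the proof. □

Decompose the iterates and define the cumulative external weights by
$$\theta_g=m_gv+Lv'+r_g,\quad r_g\perp v,\qquad M_T=\sum_{g<T}\sum_j\mu_{g,j},\qquad D_T=\eta\delta B_T .$$

**Lemma 3** (Budget balance)**.** *Suppose that $\theta_0,\dots,\theta_{T-1}$ are $\delta$-competent, so that $M_T\le D_T$.*

*(a) For $g<T$, $\lambda_g\le C(m_{g+1}-m_g)$. Also, $e^{m_T}\ge(T-B_T)/C$.*

*(b) If $m_0\ge2L/t_0$, then with $E_T=1+\|r_0\|^2+m_T+D_T$,*
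$$\|r_T\|^2\le CE_T,\qquad |M_T-\Gamma(m_T-m_0)|\le CE_T/L+CL .$$

*Proof.* (a) Take the inner product of equation 6 with $v$. Feasibility of $v$ gives $\|v\|^2\Delta m\ge(1-C\delta)\lambda_g$, which is the first claim.

For $j\in I$ we have $\langle r_g,d_j\rangle=y_j-L\ge0$. Since $\langle r_g,v\rangle=0$, Lemma 2 yields a $\tau\in I$ with $\langle r_g,\psi_\tau\rangle\le0$, that is, $\langle\theta_g,\psi_\tau\rangle\le m_g$. By equation 5,
$$F(\theta_g)\ge e^{-m_g}/C.\tag{7}$$
Thus $\Delta e^{m}\ge e^{m_g}\Delta m\ge(1-\alpha_g)/C$. Sum over $g$ and use $\alpha_g\le\beta_g$.

(b) *Slacks.* Fix a generation and drop its index. Define
$$\xi_\tau=\langle v',\psi_\tau\rangle,\qquad S_\tau=\langle mv+Lv',\psi_\tau\rangle-m,$$
$$\xi_j=\langle v',d_j\rangle-1,\qquad S_j=\langle mv+Lv',d_j\rangle-L .$$
Each $S$ equals $mS^0+L\xi$, where $S^0\ge0$ is the slack of $v$ in that constraint at $t=0$. Feasibility of $v(t_0)$ gives $S^0+t_0\xi\ge0$. Since $m\ge2L/t_0$ by (a), we obtain
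$$S\ge mS^0/2,\qquad S\ge L|\xi|.\tag{8}$$

*One step.* We bound the inner product of $r$ with each of the three sums in equation 6.

First, put $a_\tau=\langle\theta,\psi_\tau\rangle-m$, so that $\langle r,\psi_\tau\rangle=a_\tau-S_\tau$. Lemma 1 and equation 7 give $f_\tau\le Ce^{-a_\tau}$, and so $f_\tau a_\tau\le C$. Therefore
$$\sum_\tau f_\tau\langle r,\psi_\tau\rangle\le C-L\sum_\tau f_\tau|\xi_\tau| .$$

Second, $\langle r,d_j\rangle=y_j-L-S_j$ and $\pi_j(y_j-L)\le e^{-L}\le2\delta$. Therefore
$$\sum_j\mu_j\langle r,d_j\rangle\le C\eta\delta\beta-L\sum_j\mu_j|\xi_j| .$$

Third, consider $-\pi_j\langle r,d_j\rangle$, which is at most $\pi_jS_j$. There are three cases.

- If $\langle v,d_j\rangle=0$, then $S_j\le CL$, and the term is at most $C\delta L\le C$.
- If $y_j\ge S_j/2$, the term is at most $2y_je^{-y_j}\le1$.
- Otherwise, equation 8 gives $|\langle r,d_j\rangle|\ge S_j/2\ge m/C$. Then $m\le C_1\|r\|$ for a constant $C_1$, and the term is at most $C\delta\|r\|$.

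*Summation.* Let $R=\max_{g\le T}\|r_g\|$ and
$$X_t=\sum_{g<t}\Big[\lambda_g\sum_\tau f_{g,\tau}|\xi_\tau|+\sum_j\mu_{g,j}|\xi_j|\Big].$$
The increment $\Delta r$ is the orthogonal projection of $\Delta\theta$ onto $v^\perp$, and $\|\Delta\theta\|^2\le C(\lambda_g+\eta\delta\beta_g)$. Part (a) gives $\sum_{g<T}\lambda_g\le Cm_T$. The three bounds therefore give, for every $t\le T$,
$$\tfrac12\|r_t\|^2+LX_t\le CE_T+C\delta R\sum_{g<T}\lambda_g\mathbf 1[m_g\le C_1R].$$
Because $m_g$ is nondecreasing, the last sum runs over an initial segment. By (a), its terms other than the last add up to at most $CR$, and the last is at most $1$. The right side is thus at most $CE_T+C\delta R^2$. Maximizing over $t$ and absorbing $C\delta R^2$ gives
$$R^2+LX_T\le CE_T .$$

Finally, equation 6 shows that $\langle v',\theta_T-\theta_0\rangle$ differs from $M_T$ by at most $X_T+C\delta m_T$. By the decomposition of $\theta_g$, it differs from $\Gamma(m_T-m_0)$ by at most $CR$. The claim follows from $\delta\le1/L$ and $R\le R^2/L+L$. □

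### A.2 Proof of Theorem 1

Discarding finitely many generations changes none of the asymptotic statements.

**(i)** Start the run at a generation from which it remains $\delta$-competent. If $T-B_T$ is bounded above, the claim is immediate. Otherwise Lemma 3(a) gives $m_g\uparrow\infty$, so we may also assume $m_0\ge2L/t_0$. By Lemma 3(b),
$$D_T\ge M_T\ge\Gamma m_T-\frac CL(m_T+D_T)-O(1).$$
Hence $D_T\ge(\Gamma-C/L)m_T-O(1)$, after enlarging $C$. For each $T$, either $B_T\ge T/2$ or Lemma 3(a) gives $m_T\ge\log T-C$. This proves the bound. If $\Gamma>0$, choose $\delta_0$ so that $C/L<\Gamma$, which gives the last assertion.

**(ii)** *The warm-up ends.* We use the perceptron argument (Novikoff, 1962). Each warm-up step raises $\langle\bar\theta,\theta\rangle$ by at least $\eta\gamma\delta/2$. It raises $\|\theta\|^2$ by at most $C$, because $\pi_jy_j\le1$ and the step is bounded. These two bounds cannot hold for infinitely many consecutive steps.

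*The floor holds.* Define
$$W=\frac{L^2}2\sum_s(L+1/L-z_s)_+^2,\qquad\Phi=\log F+W .$$
The function $z_s=-\log\sum_{j\text{ at }s}e^{-y_j}$ has bounded Hessian. Its gradient is $\nabla\log q_s/\epsilon_s$, a convex combination of the $d_j$. Under equation 4, the update is therefore exactly
$$\Delta\theta=-\lambda_g\nabla\Phi .$$
The warm-up ends with $W=0$, and $W\le1/2$ implies $\delta$-competence. We show that $W\le1/2$ persists.

From such a point, $\|\nabla\Phi\|\le CL$ and $\|\Delta\theta\|\le C\lambda_gL\le C\delta L$. Along the step, each $(L+1/L-z_s)_+$ is then at most $2/L$. On this segment $\|\nabla W\|\le CL$, and both $\nabla W$ and $\nabla\Phi$ are $CL^2$-Lipschitz.

If $W\le1/4$, the bound $|\Delta W|\le C\delta L^2\le1/4$ suffices. If $1/4<W\le1/2$, then
$$\|\nabla W\|\ge\langle\bar\theta,-\nabla W\rangle\ge\gamma L\sqrt{2W}\ge\gamma L/2,$$
and so
$$\Delta W\le-\lambda_g\big(\gamma^2L^2/4-CL-C\delta L^4\big)\le0 .$$

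*Regret.* Lemma 1 gives $\|\nabla\Phi\|\ge\langle\bar\theta,-\nabla\Phi\rangle\ge\gamma-C\delta\ge\gamma/2$. Since $\lambda_gL^2\le C\delta L^2$ is small, the Lipschitz bound gives $-\Delta\Phi=\Theta(\lambda_g)$.

A state with $b_s>0$ has $z_s<L+1/L$, and hence
$$\epsilon_s\ge e^{-1/L}\delta.\tag{9}$$
It follows that $\sum_sb_s\le CFL/\delta\le CL$. Thus $1-\alpha_g$ is bounded away from zero, and $\lambda_g=\Theta(F)=\Theta(e^\Phi)$. Consequently $\Delta e^{-\Phi}=\Theta(1)$, which proves $F(\theta_T)=\Theta(1/T)$. Since $\beta_g=O(F)$, we also have $B_T=O(\log T)$.

*Direction and budget.* Lemma 3(a) gives $m_T\ge\log T-O(1)$. After a further restart, Lemma 3(b) gives $\|r_T\|=O(\sqrt{m_T})$. Since $\min_\tau\langle v,\psi_\tau\rangle=1$, equation 5 yields $\log T=m_T+O(\sqrt{m_T})$. This proves the expansion of $\theta_T$. By equation 9 and Lemma 3(b),
$$e^{-1/L}D_T\le M_T\le\Gamma m_T+\frac CL(m_T+D_T)+O(1).$$
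Rearranging and dividing by $\log T$ gives the budget bound.

**(iii)** By (ii), every $y_j$ tends to infinity. All competences therefore tend to one, and equation 4 eventually gives $b_s=0$ for all $s$.

For the last claim, note that $v(t)=v$ for small $t$, so $v'=0$. Choose $\nu>0$ such that $\|r\|\le\nu m$ implies $y_j\ge m\langle v,d_j\rangle/2$ for all $j$. Take a seed with $m_0$ sufficiently large and $\|r_0\|<\nu'm_0$, where $\nu'\le\nu$ is sufficiently small, and use no demonstrations. If the iterates before $T$ are $\delta$-competent, Lemma 3 gives $m_T\ge m_0$ and
$$\|r_T\|^2\le C(1+\nu'^2m_0^2+m_T)\le\nu^2m_T^2 .$$
Every error at generation $T$ is then at most $\delta/2$. By induction this holds forever, so the run coincides with the run of the rule, which spends nothing. □

### A.3 Proof of Corollary 1

Rescaling the features and $\eta$ together leaves the logit dynamics unchanged. From now on we therefore take $\|\phi_r\|=1$ and $\|\phi_n\|=\rho$.

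The constraints of equation 2 are $x+y\ge1$ and $x,y\ge t$. The least squared norm of a parameter with logits $(x,y)$ is
$$\frac{x^2+2c\rho xy+\rho^2y^2}{\rho^2(1-c^2)} .$$
This increases in both variables on the positive quadrant, so the minimizer has $x+y=1$ when $t\le1/2$. On that line it is
$$y=\frac{1-c\rho}{1-2c\rho+\rho^2},\quad\text{clipped to }[t,1-t].$$
The unclipped value lies in $(0,1)$ exactly when $c<\min(\rho,1/\rho)$. The minimizer is $(1-t,t)$ if $c\rho\ge1$, and $(t,1-t)$ if $c\ge\rho$.

With imperfect recovery, the nominal error is itself costly. This adds the constraint $x\ge1$, and the minimizer is $(1,t)$. Differentiating at $t=0$ and restoring the scale gives the formulas. □

### A.4 Proof of Theorem 2

Write $\epsilon=1-u$, $\lambda=\eta F/J$, and $w=x+(\rho/c)y$. A step $\Delta\theta=-A\phi_n+Z\phi_r$ gives
$$\Delta x=\rho^2A-c\rho Z,\qquad\Delta y=Z-c\rho A,$$
$$\Delta w=\tfrac\rho c(1-c^2)Z,\qquad\Delta(x+c\rho y)=\rho^2(1-c^2)A.\tag{10}$$

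**Nominal rate.** The function $U=-\log F$ has gradient $-u\phi_n+h(q)\phi_r$. The expected step is $\lambda\nabla U$, so $A=\lambda u$ and $Z=\lambda h(q)$. The Hessian
$$\nabla^2U=u(1-u)\phi_n\phi_n^\top+h'(q)q(1-q)\phi_r\phi_r^\top$$
is bounded and positive semidefinite. Convexity gives $\langle\nabla U_{g+1}-\nabla U_g,\nabla U_g\rangle\ge0$, so $\|\nabla U_g\|\ge\|\nabla U_0\|>0$. It also gives $\Delta U\ge\lambda\|\nabla U_g\|^2$, so $F$ decreases. Since $\nabla U$ is bounded, $\Delta U=\Theta(\lambda)=\Theta(e^{-U})$. Thus $F_g$ and $\lambda_g$ are $\Theta(1/g)$, and $\sum_g\lambda_g=\infty$.

**The two collapses.** Suppose $h(q_g)\le c\rho u_g$. Then $\Delta y\le0$ and $\Delta x\ge\lambda\rho^2(1-c^2)u$. From the next generation on, $c\rho u-h(q)$ is positive and increasing. Since $\sum\lambda_g=\infty$, we obtain $x\to\infty$ and $y\to-\infty$.

Likewise, if $h(q_g)\ge\rho u_g/c$, then $\Delta x\le0$ and $\Delta y\ge\lambda(1-c^2)h(q)$. The same argument gives the limit $(0,1)$. Every other run stays in the band, where both logits increase, so it converges to neither of these limits.

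In case (i), eventually $-\Delta y=\Theta(\lambda)$. Since $h(q)\le\kappa e^y$ and the increments are bounded, comparison with $\int e^y\,dy$ gives $\sum Z_g<\infty$. By equation 10, $w$ converges. Equation 3 now follows from
$$q\sim e^y=e^{(c/\rho)(w-x)},\qquad F\sim pe^{-x}.\tag{11}$$
A seed on the curve $h(q)=c\rho u$ is mapped into the open set $h(q)<c\rho u$. By continuity, so are nearby seeds in the band.

**Coexistence.** A run converging to $(1,1)$ stays in the band, so $c\rho\le1\le\rho/c$. If $c\rho=1$, then $\Delta y\le\lambda e^{-x}$ and eventually $\Delta x=\Theta(\lambda)$. This makes $y$ bounded, a contradiction. If $\rho=c$, then $\Delta x=O(\lambda e^{-y})$ and eventually $\Delta y=\Theta(\lambda)$, which makes $x$ bounded. Hence $c<\min(\rho,1/\rho)$. The converse follows from Corollary 1 and Theorem 1(iii).

**Exceptional seeds.** Consider a run that stays in the band and has a limit other than $(1,1)$. Since $F\to0$, exactly one logit is bounded, and its drift divided by $\lambda$ must tend to zero. The limit is thus $(1,h^{-1}(c\rho))$ or $(c/\rho,1)$.

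In the first case, let $y^*$ be the limiting recovery logit. The inequalities $c\rho u_g<h(q_g)<c\rho$ and $F_g=\Theta(1/g)$ give, for some integer $n$,
$$|x_g-\log g|\le n,\qquad|y_g-y^*|\le n/g\qquad(g\ge1).\tag{12}$$
Let $\Psi$ be the update map on the plane spanned by the features. Then
$$D\Psi=\mathrm{Id}+\lambda\nabla^2U-(\lambda/J)\nabla U\nabla U^\top .$$
On a half-plane $H=\{x\ge x^\dagger\}$ with $x^\dagger$ large, $\|D\Psi-\mathrm{Id}\|\le1/2$, so $\Psi$ is injective on $H$. Let $\mathcal N_n$ be the closed set of seeds whose orbits stay in $H$ and satisfy equation 12. The area of $\Psi^g(\mathcal N_n)$ is $O(n^2/g)$. A change of variables therefore shows that $\int_{\mathcal N_n}g\det D\Psi^g$ is bounded in $g$.

Along each of these orbits, however,
$$\log\det D\Psi=\lambda\operatorname{tr}\nabla^2U-\Delta U+O(\lambda^2).$$
The trace is bounded away from zero because $y_g\to y^*$, and $U_g=\log g+O(1)$. Summing gives $g\det D\Psi^g\to\infty$ pointwise on $\mathcal N_n$. By Fatou's lemma, $\mathcal N_n$ is null.

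The map $\Psi$ is analytic and its Jacobian determinant is not identically zero. It is thus a local diffeomorphism outside a null set, so preimages of null sets are null. Every seed of the first exceptional kind has an iterate in some $\mathcal N_n$, so these seeds form a null set.

In the second case, $(c/\rho)h(q_g)<u_g<c/\rho$ gives equation 12 with $x$ and $y$ exchanged, and the same argument applies. □

### A.5 Proof of Theorem 3

Constants may now depend on $N$, and one-step expectations are conditional on the current parameter. A retained episode has a correct nominal action, a harmless error, or a recovered error, with respective probabilities
$$u/J,\qquad\epsilon(1-p)/J,\qquad\epsilon pq^\kappa/J .$$
If $N_0,N_1,N_2$ count these types, equation 10 holds with
$$A=\eta(N_0/N-u),\qquad Z=\eta\kappa(1-q)N_2/N .$$
The increments are bounded, $\mathbb EA=\lambda u$, and $\mathbb EZ=\lambda h(q)$. Hence $w$ is nondecreasing and $x+c\rho y$ is a submartingale. Since $A\le\eta\epsilon$ and $\Pr(N_0<N)\le N\epsilon$,
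$$\Delta x\le\eta\rho^2\epsilon,\qquad\mathbb E(A^2+Z^2)\le C\epsilon.\tag{13}$$

Let $\mathcal E=\{x_g\to\infty,\ y_g\to-\infty\}$, and let $P(x,y)$ be its probability from the state $(x,y)$. Lévy's zero–one law gives $P(x_g,y_g)\to\mathbf 1_{\mathcal E}$ almost surely. Outside $\mathcal E$, any set on which $P$ has a positive lower bound is therefore visited only finitely often. We only need states with $w\ge w_0$.

**Step 1: a trapping region.** For large $Y_0$, on $\mathcal R=\{x\ge Y_0,\ y\le-Y_0\}$ we have $\mathbb E\Delta x\ge\epsilon/C$ and $\mathbb E\Delta y\le-\epsilon/C$. Use equation 13 and $e^t\le1+t+t^2$ for $|t|\le1$. For a small fixed $\zeta\in(0,1]$, the function $G=e^{-\zeta x}+e^{\zeta y}$ then satisfies
$$\mathbb E\,\Delta G\le-\epsilon G/C\qquad\text{on }\mathcal R .$$
Outside $\mathcal R$ we have $G>e^{-\zeta Y_0}$. Choose $Y_1$ with $4e^{-\zeta Y_1}\le e^{-\zeta Y_0}$. By optional stopping, a run started in $\mathcal R_1=\{x\ge Y_1,\ y\le-Y_1\}$ stays in $\mathcal R$ forever with probability at least $1/2$.

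On the event of staying in $\mathcal R$, almost surely $G_g$ converges and
$$\sum_g\epsilon_gG_g<\infty.\tag{14}$$
This forces $x_g\to\infty$. Equation 13 then gives $\sum\epsilon_g=\infty$, so $G_g\to0$. Thus $P\ge1/2$ on $\mathcal R_1$.

**Step 2: bounded recovery logits.** Fix $Y$. On $\{w\ge w_0,\ y\le Y\}$, the logit $x$ is bounded below, so $u\ge u_*>0$.

Consider consecutive generations with $N_0=N$. Each raises $x$ by $\eta\rho^2\epsilon$, lowers $y$ by $\eta c\rho\epsilon$, and has probability at least $u^N\ge e^{-N\epsilon/u_*}$. Along this path $\sum\epsilon_g$ diverges, since otherwise $x$ would be bounded and $\epsilon_g$ bounded below. The path is in $\mathcal R_1$ once this sum exceeds a constant $C_Y$ that depends on $Y$ and $w_0$. Following it that far has probability at least $e^{-N(C_Y+1)/u_*}$.

Hence $P$ is bounded below on $\{w\ge w_0,\ y\le Y\}$. In particular, $\Pr(\mathcal E)>0$, and $y_g\to\infty$ almost surely outside $\mathcal E$.

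**Step 3: large recovery logits.** Fix $\chi\in(0,1/2)$, and let
$$\mathcal W=\{y\ge Y,\ x\ge-(1-\chi)y\},$$
with $Y$ large. On $\mathcal W$ we have $J\ge q^\kappa\ge1/2$ and
$$\mathbb E\Delta y\le\lambda\le C\epsilon e^{-y}=Cu\epsilon(e^{-y}+e^{-x-y})\le Cu\epsilon e^{-\chi y}.$$
The increment $\Delta y$ is an average of $N$ independent terms. A term equals $-\eta c\rho\epsilon$ when the nominal action is correct, and it is at least $\eta c\rho u$ otherwise. These events have probabilities at least $u$ and $\epsilon/2$. Therefore
$$\mathbb E(\Delta y)^2\ge\operatorname{Var}(\Delta y)\ge(\eta c\rho)^2u\epsilon/(2N).$$
Using $\sqrt{1+t}\le1+t/2-t^2/9$ for small $|t|$, we obtain, for $Y$ large enough,
$$\mathbb E\,\Delta\sqrt y\le\sqrt y\;u\epsilon\Big(\frac{Ce^{-\chi y}}y-\frac1{Cy^2}\Big)\le0\qquad\text{on }\mathcal W .$$

Now start at a state with $w_*\ge w_0$, $y_*\ge Y$, and $x_*\ge-(1-2\chi)y_*$. Put $k=\rho/c-1+\chi$. The condition $x\ge-(1-\chi)y$ is equivalent to $w\ge ky$, and the starting state has $w_*\ge(k+\chi)y_*$. Choose $\chi'>0$ with $k\chi'\le\chi$. The run stays in $\mathcal W$ as long as $Y\le y\le(1+\chi')y_*$:

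- If $k\ge0$, then $w\ge w_*\ge k(1+\chi')y_*\ge ky$.
- If $k<0$, then $w\ge w_0\ge kY\ge ky$, provided that $Y$ was chosen large enough.

By Step 2, the run leaves this interval almost surely. Optional stopping for $\sqrt y$ bounds the probability of an upper exit by $(1+\chi')^{-1/2}<1$. After a lower exit, the bound of Step 2 applies. Hence $P$ has a positive lower bound over all these starting states.

**Step 4: limits.** Apply Step 3 to every rational $\chi$. Almost surely outside $\mathcal E$,
$$y_g\to\infty,\qquad\limsup_g x_g/y_g\le-1 .$$
This proves (i). If $c\rho<1$, it also implies $x_g+c\rho y_g\to-\infty$ outside $\mathcal E$. A submartingale with bounded increments tends to $-\infty$ with probability zero: when stopped above any integer level, it is bounded above and has a finite limit. This proves (ii).

**Step 5: rates.** A run in $\mathcal E$ eventually stays in $\mathcal R$. Applying Step 1 at each deterministic starting time gives equation 14 almost surely on $\mathcal E$. In $\mathcal R$ we have $\mathbb EZ=\lambda h(q)\le C\epsilon G$. The conditional means of the nonnegative variables $Z_g$ are thus summable, so $\sum Z_g<\infty$. Hence $w$ converges, and equation 11 gives equation 3.

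Let $\Sigma_g=\sum_{t<g}\epsilon_t$, which diverges on $\mathcal E$, and let $k_0=\eta p\rho^2$. On $\mathcal E$ we have $\mathbb E\Delta x\sim k_0\epsilon_g$. Equation 13 and the martingale strong law give $x_g\sim k_0\Sigma_g$, so
$$\Delta\Sigma_g=e^{-(k_0+o(1))\Sigma_g}.$$
The increments of $e^{k\Sigma_g}$ therefore tend to infinity for $k>k_0$ and to zero for $0<k<k_0$. It follows that $x_g\sim k_0\Sigma_g\sim\log g$, and $F_g=g^{-1+o(1)}$. □

### A.6 Proof of Proposition 1

A sampled step lowers $y$ by at most $\eta c\rho$, and a demonstration step raises it. The floor therefore holds.

Both kinds of step satisfy $\Delta x\le\eta\rho^2\min(1,e^{-x})$. The increments of $e^x$ are thus bounded above, and $x_g\le\log g+O(1)$. A demonstration step occurs only when $y_g<\bar y+\eta c\rho$. At such a step $w_g\le\log g+O(1)$, and by equation 10 the step raises $w$ by at least a fixed positive amount. Since $w$ never decreases, there are $O(\log T)$ such steps before $T$.

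If there are infinitely many such steps, then $w\to\infty$. Hence $\max(x,y)\to\infty$ and $F\to0$. If there are none after generation $g_0$, the run coincides with a sampled loop started at $\theta_{g_0}$, and Theorem 3(i) gives $F\to0$ almost surely. A union over $g_0$ completes the proof. □
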